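\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathsf d}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{Sharp feature rates for conditional laws of a class of periodic
McKean--Vlasov equations with common noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately $L$ integrals of the initial law, together with the
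whole common noise path, determine the conditional law of a McKean--Vlasov
equation. We treat periodic equations in dimension $d$ with constant positive
idiosyncratic volatility, a trigonometric polynomial interaction kernel, and
a nondegenerate translation invariant common noise with finitely many modes.
The error is the $1$-Wasserstein distance on the torus.

If the noise is divergence free, or if there is no interaction, the optimal
root mean square error is $\exp(-(1+o(1))(L/|\mathcal B|)^{1/d})$, where
$\mathcal B$ is the unit ball of an explicit Finsler distance on frequency
space. Fourier moments attain this rate. No other test functions or decoder
improve it, even for one fixed functional and one fixed training measure.
For these equations this gives the best possible dependence on $L$ in the
approximation theorem of Agram, Hmioui and Rems.

The pathwise problem has a different answer. Let $P$ be the convex hull of
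the noise frequencies, and assume also that the frequencies of the kernel lie
in $2P$. On any ball of $\alpha$-H\"older rough paths, $1/3<\alpha<1/2$, the
optimal uniform error is $\exp(-(\alpha/d+o(1))(L/|P|)^{1/d}\log L)$. The mean
square rate is therefore set by rare noise paths.
\end{abstract}

\section{Introduction}

When many interacting particles move in one random environment, their
empirical distribution remains random in the limit. It converges to the law
$\mu_t$ of a single particle conditioned on the environment; see, for example,
Kurtz and Xiong \cite{KX} and Coghi and Flandoli \cite{CF}. This law is a
function of two infinite dimensional inputs, the initial law $\mu_0$ and the
common noise path $\mathbf w$. Building on the cylindrical networks of Pham
and Warin \cite{PW}, Agram, Hmioui and Rems \cite{AHR} proved that continuous
square integrable functionals $V(x,\mu_t)$ can be approximated by networks
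\begin{equation}\label{eq:net}
\Psi\bigl(x,\langle\varphi,\widehat N(E_L(\mu_0),S_M(\mathbf w))\rangle\bigr).
\end{equation}
Here $E_L$ lists $L$ Fourier moments, $S_M$ is a truncated signature, and
$\widehat N$ returns a Gaussian mixture. Their Lemma~1 is uniform on compact
sets of inputs and their Theorem~1 holds in $L^2$. Neither has a rate. We ask
how fast the error can decay in $L$ when everything else in \eqref{eq:net} is
unrestricted, and whether learned test functions could beat Fourier moments.

Two effects compete. The idiosyncratic noise damps the frequency $k$ at a rate
of order $|k|^2$, so unobserved high frequencies should soon be forgotten. A
state dependent common noise, however, exchanges energy between neighbouring
frequencies at a rate of the same order. It can therefore carry an unobserved
oscillation down to low frequency before the oscillation is destroyed.

We compute the outcome for the periodic equation \eqref{eq:mkv}, whose common
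noise is translation invariant and satisfies the nondegeneracy condition (A)
below. Let $\mathcal E_L$ be the smallest worst case root mean square error
that $L$ test functions and an arbitrary decoder can achieve, in the
$1$-Wasserstein distance on the torus. Let $\mathcal U_L$ be the smallest
uniform error on a ball of $\alpha$-H\"older rough paths. Theorems
\ref{thm:ms} and \ref{thm:unif} state that
\[
-\log\mathcal E_L\sim\Bigl(\frac{L}{|\mathcal B|}\Bigr)^{1/d},
\qquad
-\log\mathcal U_L\sim\frac\alpha d\Bigl(\frac{L}{|P|}\Bigr)^{1/d}\log L .
\]
The set $\mathcal B$ is the unit ball of a Finsler distance built from the
noise coefficients, and $P$ is the convex hull of the noise frequencies. The
two lower bounds on the error assume that the noise is divergence free or that
the interaction vanishes. The upper bound on $\mathcal U_L$ assumes that the
interaction has its frequencies in $2P$.

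In both problems Fourier moments are asymptotically optimal among all test
functions. The frequencies should fill a dilate of $\mathcal B$ in the first
problem and a dilate of $P$ in the second. Neither constant depends on the time
or on the strength of the interaction. The first lower bound holds for one
functional and one training measure, in the loss used in
\cite[Theorem~1]{AHR}, so it applies to \eqref{eq:net} for every signature
level and network size. The factor $\log L$ shows that a rate proved on compact
sets of rough paths does not carry over to $L^2$.

The closest precedent comes from turbulence. Kraichnan \cite{K68,K74} found
that a white in time straining field gives the spectrum of a passive scalar an
exponential tail, where Batchelor \cite{Bat} had found a Gaussian tail for
steady strain. The closed second moment equation that we use goes back to
Kraichnan; see \cite{LTZ} for its use on the torus. A mean square analytic
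smoothing estimate for another stochastic parabolic equation is proved by
L\"u and Wang \cite{LW}. We also borrow exponential weights from Agmon
\cite{Ag} and Foias--Temam \cite{FT}, exponential tilting of random walks from
Ney--Spitzer \cite{NS}, the parameter trick for analyticity from Angenent
\cite{An}, and the null space argument of information based complexity
\cite{TWW}. To our knowledge the two exact constants are new, as are their
validity for nonlinear equations and their optimality over all test functions.

Our results concern $L$ only. We give no bound on the signature level, the
number of mixture components, or the size of the networks. Rates in the
signature level for path functionals are studied in \cite{ABPR,HSSWZ}.

Section~2 describes the equation, the two gauges on frequency space, and the
errors. Section~3 proves five lemmas and then the two theorems. Section~4
contains examples.

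\section{Setting and notation}

We begin with the equation and the known facts about it that we need. We then
define the objects that appear in the theorems.

\subsection{Spaces}

Fix $t>0$, $d\ge1$ and $\alpha\in(1/3,1/2)$. Initial laws range over the
compact set $\mathcal P_0$ of probability measures on $[0,2\pi]^d$. For a
finite measure $\mu$ on $\R^d$ and $k\in\Z^d$, put
$\widehat\mu(k)=\int e^{-ik\cdot x}\mu(dx)$. These numbers depend only on the
image of $\mu$ on $\T^d=(\R/2\pi\Z)^d$. Densities and $L^2$ norms refer to
normalized Lebesgue measure on the cube or the torus. We write $\dd(\mu,\mu')$
for the $1$-Wasserstein distance between the images of two laws on $\T^d$.
Then
\begin{equation}\label{eq:d}
\dd\le\mathcal W_1\le\mathcal W_2,\qquad
\dd(\mu,\mu')^2\le C\sum_k|\widehat\mu(k)-\widehat\mu'(k)|^2 .
\end{equation}
Drivers $\mathbf w$ are geometric $\alpha$-H\"older rough paths on $[0,t]$,
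with homogeneous norm $\|\mathbf w\|_\alpha$. We omit their time component.
The Stratonovich lift of the common Brownian motion $W$ is $\mathbf W$. The
volume of a set $A\subset\R^d$ is $|A|$. Constants $c,C>0$ may change from
line to line and may depend on $t$, $\alpha$ and the coefficients.

\subsection{The conditional law map}

Let $\sigma>0$, and for $1\le r\le q$ let $v_r\in\R^d\setminus\{0\}$ and
$l_r\in\Z^d\setminus\{0\}$. Put
\[
f_r(x)=v_r\cos(l_r\cdot x),\qquad f_{q+r}(x)=v_r\sin(l_r\cdot x),\qquad
P=\operatorname{conv}\{\pm l_1,\dots,\pm l_q\}.
\]
Let $\kappa:\R^d\to\R^d$ be a $2\pi$-periodic trigonometric polynomial of mean
zero. We study
\begin{equation}\label{eq:mkv}
dX_s=(\kappa*\mu_s)(X_s)\,ds+\sigma\,dB_s+\sum_{r=1}^{2q}f_r(X_s)\,dW^r_s,
\qquad \mu_s=\mathcal L(X_s\mid W),
\end{equation}
where $X_0\sim\mu_0$ and the standard Brownian motions $B$, $W$ are
independent. The coefficients are smooth and bounded. Since
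$\sum_r(f_r\cdot\nabla)f_r=0$, the It\^o and Stratonovich forms agree.
Condition (A) below is assumed throughout Sections 2 and 3. The other two are
assumed only where stated.
\begin{itemize}
\item[(A)] For every $\theta\ne0$, the set $\{l_r:\theta\cdot v_r\neq0\}$
generates the group $\Z^d$.
\item[(B)] Either $v_r\cdot l_r=0$ for all $r$, or $\kappa=0$.
\item[(C)] The frequencies of $\kappa$ lie in $2P$.
\end{itemize}

The following facts are known.

\begin{proposition}[Standard facts]\label{prop:std}
\begin{itemize}
\item[(i)] Equation \eqref{eq:mkv} driven by $\mathbf w$ has a law
$\Phi_t(\mu_0,\mathbf w)$ at time $t$, continuous in both arguments. For a
smooth driver it is the classical law. For $\mathbf w=\mathbf W$ it equals
$\mu_t$ almost surely.
\item[(ii)] For smooth periodic $g$, the conditional law satisfies the equation
obtained by conditioning It\^o's formula for $g(X_s)$ on $W$. The same holds
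if the drift is a given $W$-adapted trigonometric polynomial with bounded
degree and coefficients. If $\mu_0$ has an $L^2$ density, the image of $\mu_s$
on $\T^d$ is the variational $L^2$ solution of this equation.
\item[(iii)] Let $\phi_s$ be the flow driven by $\mathbf w$ along smooth vector
fields whose $C_b^3$ norm is at most $D$. If
$D\|\mathbf w\|_\alpha s^\alpha\le1$, then
$|\phi_s(z)-z|\le CD\|\mathbf w\|_\alpha s^\alpha$. For the fields $f_r$, the
derivatives of $\phi_s$ and $\phi_s^{-1}$ of orders one to three are bounded on
$[0,t]$, uniformly on bounded sets of drivers.
\end{itemize}
\end{proposition}

For (i) see \cite{FHL} and \cite[Proposition~1]{AHR}, for (ii) see
\cite{KX,RL}, and for (iii) see \cite[Theorem~10.14 and Section~11.2]{FV}.
Applying (i) and (ii) on $[0,\tau]$ and then on $[\tau,t]$ gives the same
statements for the driver $\varepsilon W_{\cdot\wedge\tau}$.

Let $\delta_s$ be a signed measure solving an equation of the form
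\[
d\delta_s=\Bigl(\frac{\sigma^2}2\Delta\delta_s+\beta_s\Bigr)ds
-\chi_s\sum_{r=1}^{2q}\dv(f_r\delta_s)\circ dW_s^r,
\]
with a deterministic amplitude $\chi_s\in[0,1]$. In It\^o form,
$\widehat\delta_s(k)$ has drift
\[
-\frac12\Bigl(\sigma^2|k|^2+\chi_s^2\sum_{r\le q}(k\cdot v_r)^2\Bigr)
\widehat\delta_s(k)+\widehat\beta_s(k).
\]
Its coefficients in front of $dW^r$ and $dW^{q+r}$ have moduli
$\frac12\chi_s|k\cdot v_r|\,|\widehat\delta_s(k-l_r)\pm\widehat\delta_s(k+l_r)|$.
All these terms are square integrable in our applications. By the
parallelogram identity, $m_s(k)=\E|\widehat\delta_s(k)|^2$ satisfies
\begin{equation}\label{eq:master}
\begin{aligned}
\dot m_s(k)={}&-\sigma^2|k|^2m_s(k)
+2\operatorname{Re}\E\bigl[\overline{\widehat\delta_s(k)}\,\widehat\beta_s(k)\bigr]\\
&+\frac{\chi_s^2}2\sum_{r\le q}(k\cdot v_r)^2
\bigl(m_s(k+l_r)+m_s(k-l_r)-2m_s(k)\bigr).
\end{aligned}
\end{equation}

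\subsection{Two gauges on frequency space}

Equation \eqref{eq:master} describes a killed random walk on $\Z^d$. Its total
rate at $k$ and, for $k\ne0$, its step weights are
\[
a(k)=\sigma^2|k|^2+\sum_{r\le q}(k\cdot v_r)^2,\qquad
p_k(l)=\frac1{2a(k)}\sum_{r:\;l_r=\pm l}(k\cdot v_r)^2 .
\]
These formulas make sense for real $k$, and $p_k$ depends only on $k/|k|$.
For a unit vector $\theta$, define
\[
H(\theta,y)=2\sum_{r\le q}(\theta\cdot v_r)^2\sinh^2(l_r\cdot y),\qquad
\mathcal C_\theta=\{y\in\R^d:H(\theta,y)\le\sigma^2\}.
\]
The function $H$ is convex in $y$ and vanishes at $y=0$. Hence
$H(\theta,\lambda y)\le\lambda H(\theta,y)$ for $0\le\lambda\le1$. By (A) and
compactness, $H(\theta,y)\ge c|y|^2$. So the symmetric convex bodies
$\mathcal C_\theta$ depend continuously on $\theta$ and lie between two fixed
balls. Put
\begin{equation}\label{eq:N}
F(x,u)=\max_{y\in\mathcal C_{x/|x|}}y\cdot u,\qquad
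N(x)=\inf_\gamma\int F(\gamma,\dot\gamma),\qquad \mathcal B=\{N\le1\}.
\end{equation}
The infimum is over polygonal paths from $0$ to $x$ that do not return to $0$,
and $N(0)=0$. The function $N$ is even, positively homogeneous, Lipschitz, and
comparable to $|x|$. Appending a short segment to a path gives
$\nabla N(x)\cdot u\le F(x,u)$ at every point $x\ne0$ of differentiability.
Therefore
\begin{equation}\label{eq:eik}
H\bigl(x/|x|,\nabla N(x)\bigr)\le\sigma^2\quad\text{for almost every }x .
\end{equation}

The second gauge is the norm $\|\cdot\|_P$ with unit ball $P$. Since both
gauges are Lipschitz and homogeneous, as $R\to\infty$,
\begin{equation}\label{eq:count}
\#\{k\ne0:N(k)\le R\}\sim|\mathcal B|R^d,\qquad
\#\{k\ne0:\|k\|_P\le R\}\sim|P|R^d .
\end{equation}
Each count is also the number of real sine and cosine moments at the
frequencies counted, because both sets are symmetric.

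\subsection{The target function and the errors}

By (A), $\sum_r(\theta\cdot v_r)^2(\theta\cdot l_r)^2$ is bounded below on the
unit sphere. Thus there are $c_1>0$ and $j_0\ge1$ with the following property:
every $k\in\Z^d$ with $|k|>j_0$ has a neighbour $k'=k\pm l_r\ne0$ such that
\begin{equation}\label{eq:descent}
|k'|\le|k|-c_1,\qquad p_{k'}(k-k')\ge c_1 .
\end{equation}
Fix such a $j_0$, larger than the length of every frequency of $\kappa$. Our
target is the vector of low Fourier moments
\[
V(\mu)=\bigl(\widehat\mu(j)\bigr)_{0<|j|\le j_0}.
\]
It is linear in $\mu$. On probability measures it is bounded and Lipschitz for
$\dd$. For signed measures, $\|\kappa*\delta\|_\infty\le C|V(\delta)|$.

An encoding of size $L$ is a bounded Borel map $\psi:[0,2\pi]^d\to\R^L$. A
decoder $D$ is any Borel map of the arguments shown below, with values in the
probability laws or in the target space of $V$. For $\Lambda>0$ and a
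probability measure $\nu$ on $\mathcal P_0$, define
\begin{align*}
\mathcal E_L^2&=\inf_{\psi,D}\ \sup_{\mu_0}\
\E\,\dd\bigl(\mu_t,D(\langle\psi,\mu_0\rangle,\mathbf W)\bigr)^2,\\
\mathcal R_L(\nu)^2&=\inf_{\psi,D}\int\E\int_{\R^d}
\bigl|V(\mu_t)-D(x,\langle\psi,\mu_0\rangle,\mathbf W)\bigr|^2
\mu_t(dx)\,\nu(d\mu_0),\\
\mathcal U_L(\Lambda)&=\inf_{\psi,D}\ \sup_{\mu_0}\
\sup_{\|\mathbf w\|_\alpha\le\Lambda}
\dd\bigl(\Phi_t(\mu_0,\mathbf w),D(\langle\psi,\mu_0\rangle,\mathbf w)\bigr).
\end{align*}
The loss in the second line is that of \cite[Theorem~1]{AHR}, and every network
\eqref{eq:net} is admissible there. Since $V$ is Lipschitz,
$\mathcal R_L(\nu)\le C\mathcal E_L$.

\section{Optimal rates in the number of features}

The first three lemmas show that initial laws with the same moments up to a
given order have close conditional laws. The next two show that every
unobserved frequency leaves a trace of the corresponding size. The theorems
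then follow by counting dimensions.

\medskip
\noindent\emph{Removing the interaction.}
Let $\mu,\mu'$ be the solutions started from $\mu_0,\mu_0'$. Let
$\widetilde\mu$ be the conditional law of a particle that starts from $\mu_0'$
but uses the drift $\kappa*\mu_s$. Then $\mu$ and $\widetilde\mu$ solve the
same linear equation.

\begin{lemma}[Reduction to a linear equation]\label{lem:red}
We have
\[
\E\,\dd(\mu_t,\mu_t')^2\le C\,\E\,\dd(\mu_t,\widetilde\mu_t)^2
+C\sup_{s\le t}\E|V(\mu_s-\widetilde\mu_s)|^2 .
\]
For a smooth deterministic driver with $\|\mathbf w\|_\alpha\le\Lambda$, the
same inequality holds without expectations, with $C$ depending on $\Lambda$.
\end{lemma}

\begin{proof}
Give the particles defining $\widetilde\mu$ and $\mu'$ the same initial value
and the same noises. Their drifts differ uniformly by at most
$C|V(\mu_s-\mu_s')|$. The usual estimate for equations with Lipschitz
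coefficients gives
\begin{equation}\label{eq:couple}
\E\,\dd(\widetilde\mu_s,\mu_s')^2\le C\int_0^s G(u)\,du,
\qquad G(u)=\E|V(\mu_u-\mu_u')|^2 .
\end{equation}
Hence $G(s)\le2\E|V(\mu_s-\widetilde\mu_s)|^2+C\int_0^sG$. Gronwall's lemma
bounds $G$, and \eqref{eq:couple} at $s=t$ gives the claim.

For a smooth driver, apply $\phi_s^{-1}$ to both particles, where $\phi$ is the
flow of $\sum_rf_r\dot w^r$. This removes the driver. By
Proposition~\ref{prop:std}(iii), the Lipschitz constants of $\phi_s^{\pm1}$ and
of the transformed coefficients are bounded in terms of $\Lambda$. So
\eqref{eq:couple} holds again, and we conclude in the same way.
\end{proof}

\medskip
\noindent\emph{Upper bounds.}
In mean square we use a weight adapted to $N$.

\begin{lemma}[Mean square stability]\label{lem:ms}
Let $0<\lambda<1$ and $R\ge1$. If $\widehat\mu_0(k)=\widehat\mu_0'(k)$ whenever
$N(k)\le R$, then
\[
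\E\,\dd(\mu_t,\mu_t')^2\le C_\lambda R^de^{-2\lambda R}.
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:master} to $\delta=\mu-\widetilde\mu$, with $\chi=1$ and
$\beta=-\dv(\delta\,(\kappa*\mu))$. We have $0\le m\le4$. The Fourier
coefficients of $\kappa*\mu_s$ are bounded and vanish for $|l|>j_0$. So the
term containing $\beta$ is at most $C|k|\sum_{|l|\le j_0}m_s(k+l)$. The other
terms define an operator $\mathcal A$ whose adjoint is
\[
\mathcal A^*\omega(k)=\frac12\sum_{r\le q}\sum_\pm
\bigl((k\pm l_r)\cdot v_r\bigr)^2\omega(k\pm l_r)-a(k)\omega(k).
\]

\smallskip
\noindent\emph{The weight.}
Let $N_A$ be the convolution of $N$ with a standard mollifier of radius
$A\ge1$. Then $|N_A-N|\le CA$, $|\nabla N_A|\le C$ and $|\nabla^2N_A|\le C/A$.
Put
\[
\lambda_s=\lambda(1-s/t),\qquad \omega_s(k)=e^{-2\lambda_sN_A(k)} .
\]
For $|k|\ge2A$ write $\theta=k/|k|$ and $y=\nabla N_A(k)$. By \eqref{eq:eik}
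and Jensen's inequality, $H(\theta,y)\le\sigma^2+CA/|k|$. Moreover,
\[
\omega_s(k\pm l_r)/\omega_s(k)=e^{\mp2\lambda_sl_r\cdot y}\bigl(1+O(1/A)\bigr).
\]
Since $\cosh2z-1=2\sinh^2z$, it follows that
\[
\frac{\mathcal A^*\omega_s(k)}{|k|^2\omega_s(k)}
\le H(\theta,\lambda_sy)-\sigma^2+\frac CA+\frac C{|k|}
\le-(1-\lambda)\sigma^2+\frac CA+\frac{CA}{|k|}.
\]
Fix $A$ large, depending on $\lambda$. Then
$\mathcal A^*\omega_s\le(C_\lambda-c_\lambda|k|^2)\omega_s$ on all of $\Z^d$.

\smallskip
\noindent\emph{Summation.}
We have $\partial_s\omega_s(k)\le C_\lambda(1+|k|)\omega_s(k)$, and
$\omega_s(k+l)\le C\omega_s(k)$ for $|l|\le j_0$. For $s<t$ the weights decay
exponentially, so we may differentiate term by term:
\[
\frac d{ds}\sum_k\omega_sm_s
\le\sum_k\bigl(C_\lambda+C_\lambda|k|-c_\lambda|k|^2\bigr)\omega_sm_s
\le C_\lambda\sum_k\omega_sm_s .
\]
Consequently,
\[
\sum_k\omega_s(k)m_s(k)\le C_\lambda\sum_{N(k)>R}e^{-2\lambda N(k)}
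\le C_\lambda R^de^{-2\lambda R}.
\]
Fatou's lemma extends this to $s=t$, where $\omega_t=1$. For all $s\le t$, the
weights are bounded below on $\{|k|\le j_0\}$. By \eqref{eq:d}, both terms in
Lemma~\ref{lem:red} have the required bound.
\end{proof}

For a fixed rough path, the noise hardly moves the particle over a short time,
even far from the real domain. This gives a faster rate.

\begin{lemma}[Pathwise stability]\label{lem:path}
Assume \textup{(C)} and fix $\Lambda>0$. If
$\widehat\mu_0(k)=\widehat\mu_0'(k)$ whenever $\|k\|_P\le R$, then
\[
\sup_{\|\mathbf w\|_\alpha\le\Lambda}
\dd\bigl(\Phi_t(\mu_0,\mathbf w),\Phi_t(\mu_0',\mathbf w)\bigr)
\le\exp\bigl(-(\alpha-o(1))R\log R\bigr)
\]
as $R\to\infty$, uniformly in $\mu_0,\mu_0'$.
\end{lemma}

\begin{proof}
By continuity we may take the driver smooth, after replacing $\Lambda$ by
$\Lambda+1$. Constants in this proof may depend on $\Lambda$. Put
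$b_s=\kappa*\mu_s$, and let $u$ solve
\[
\partial_su+\frac{\sigma^2}2\Delta u
+\Bigl(b_s+\sum_rf_r\dot w_s^r\Bigr)\cdot\nabla u=0
\quad\text{on }[0,t'],\qquad u_{t'}=g .
\]
We need two cases. In the first, $t'=t$ and $g$ is smooth and periodic with
$|g|\le1$. In the second, $t'\le t$ and $g(x)=e^{-ij\cdot x}$ with $|j|\le j_0$.
In both cases $|u|\le1$, and
\[
|\langle g,\mu_{t'}-\widetilde\mu_{t'}\rangle|
=|\langle u_0,\mu_0-\mu_0'\rangle|\le2\sum_{\|k\|_P>R}|\widehat u_0(k)| .
\]
By Lemma~\ref{lem:red}, it suffices to prove, for all large $K=|k|$, that
\begin{equation}\label{eq:coef}
|\widehat u_0(k)|\le\exp\bigl(-\alpha\|k\|_P\log K+CK\log\log K\bigr).
\end{equation}

\smallskip
\noindent\emph{The complex flow.}
Put $\tau=(\log K)^2/K$ and $h=\alpha\log(1/\tau)-A$, where $A$ is a large
constant. For large $K$ we have $\tau\le t$ and $1\le h\le\log K$. Let
$\mathcal D_n\subset\mathbb C^d$ be the open $n$-neighbourhood of
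\[
\{x+iy:\ x\in\R^d,\ |l_r\cdot y|\le h\text{ for all }r\}.
\]
On $\mathcal D_4$ the $f_r$ and their first three derivatives are bounded by
$Ce^h$. Multiply them by a cutoff that equals one on $\mathcal D_3$, vanishes
outside $\mathcal D_4$, and has derivative bounds independent of $h$. By
Proposition~\ref{prop:std}(iii), the resulting flow satisfies
\[
|\phi_s(z)-z|\le Ce^h\tau^\alpha=Ce^{-A},\qquad s\le\tau .
\]
For large $A$, trajectories started in $\mathcal D_2$ stay in $\mathcal D_3$.
On $\mathcal D_2$, therefore, $\phi_s$ is the holomorphic flow of
$\sum_rf_r\dot w^r$. Let $J_s=D\phi_s$. Cauchy's estimates show that $J_s-I$
and $DJ_s$ are $O(e^{-A})$ on $\mathcal D_1$.

Put $\tau'=\min(\tau,t')$. On $[0,\tau']\times\T^d$ the function
$U_s=u_s\circ\phi_s$ solves
\[
\partial_sU+\tfrac12\dv(\mathsf a\nabla U)+\mathsf c\cdot\nabla U=0,
\]
where $\mathsf a=\sigma^2J^{-1}J^{-\top}$ and
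$\mathsf c=J^{-1}(b\circ\phi)+\frac12\mathsf a\nabla\log\det J$. These
coefficients are periodic and holomorphic on $\mathcal D_1$. Fix $A$ so large
that $|\mathsf a-\sigma^2I|\le\sigma^2/2$ there. By (C),
$|\mathsf c|\le Ce^{2h}\le C/\tau$ on $\mathcal D_1$.

\smallskip
\noindent\emph{A complex translation.}
For $\zeta\in\mathcal D_1$ put $\zeta_s=(1-s/\tau)\zeta$. Let $U^\zeta$ solve,
on the real torus,
\[
\partial_sU^\zeta+\tfrac12\dv\bigl(\mathsf a(s,x+\zeta_s)\nabla U^\zeta\bigr)
+\bigl(\mathsf c(s,x+\zeta_s)+\zeta/\tau\bigr)\cdot\nabla U^\zeta=0,
\]
with terminal value $U^\zeta_{\tau'}(x)=U_{\tau'}(x+\zeta_{\tau'})$. If
$\tau'=\tau$, this value does not depend on $\zeta$. If $\tau'<\tau$, we are in
the second case, and it means $g(\phi_{t'}(x+\zeta_{t'}))$. In either case it
is holomorphic in $\zeta$ and bounded by $e^{Ch}$.

The equation is uniformly parabolic and its coefficients depend holomorphically
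on $\zeta$. Hence $\zeta\mapsto U_0^\zeta\in L^2$ is holomorphic. For real
$\zeta$, uniqueness gives $U_s^\zeta(x)=U_s(x+\zeta_s)$. Since $U_0=u_0$, the
identity theorem gives
\[
\widehat{U_0^\zeta}(k)=e^{ik\cdot\zeta}\,\widehat u_0(k),
\qquad\zeta\in\mathcal D_1 .
\]
By duality of norms, choose $y$ with $\max_r|l_r\cdot y|\le h$ and
$k\cdot y=h\|k\|_P$. Take $\zeta=-iy$. The first order coefficient is then at
most $Ch/\tau$ in modulus, so the energy inequality reads
\[
-\frac d{ds}\|U_s^\zeta\|_2^2
\le-\frac{\sigma^2}2\|\nabla U_s^\zeta\|_2^2
+\frac{Ch}\tau\|\nabla U_s^\zeta\|_2\|U_s^\zeta\|_2
\le\frac{Ch^2}{\tau^2}\|U_s^\zeta\|_2^2 .
\]
Thus $e^{h\|k\|_P}|\widehat u_0(k)|\le\|U_0^\zeta\|_2\le e^{Ch^2/\tau}\le e^{CK}$.
Since $h=\alpha\log K-O(\log\log K)$, this is \eqref{eq:coef}.
\end{proof}

\medskip
\noindent\emph{Lower bounds.}
For $c_0>0$ and $k\in\Z^d\setminus\{0\}$, let $\Pi(c_0,k)$ be the set of
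lattice paths $\pi=(k_0,\dots,k_n)$, with steps in $\{\pm l_r\}$, such that
\[
0<|k_0|\le j_0,\qquad k_n=k,\qquad |k_i|\ge c_0i\quad\text{for all }i .
\]
Write $|\pi|=n$ and $p(\pi)=\prod_{i<n}p_{k_i}(k_{i+1}-k_i)$. Note that
$|\pi|\le|k|/c_0$. The growth condition will ensure that the walk can traverse
$\pi$ in the available time.

\begin{lemma}[Paths in frequency space]\label{lem:walk}
For every $\eta>0$ there is $c_0\in(0,1)$ such that, for all
$k\in\Z^d\setminus\{0\}$,
\begin{itemize}
\item[(i)] $\sum_{\pi\in\Pi(c_0,k)}p(\pi)\ge c_0\exp(-2N(k)-\eta|k|)$;
\item[(ii)] some $\pi\in\Pi(c_0,k)$ has $|\pi|\le\|k\|_P+\eta|k|+1/c_0$ and
$p(\pi)\ge c_0^{|\pi|}$.
\end{itemize}
\end{lemma}

\begin{proof}
We may take $\eta$ small and prove the bounds with $C\eta$ in place of $\eta$,
where $C$ depends only on the coefficients.

\smallskip
\noindent\emph{The initial piece.}
Iterate \eqref{eq:descent} from a lattice point $z\ne0$ and reverse the result.
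This gives a path in $\Pi(c_1,z)$ with at most $C|z|$ steps, each of weight at
least $c_1$. It settles any bounded set of $k$, after decreasing $c_0$. By
compactness of the sphere, it remains to fix a unit vector $e$ and treat large
$K=|k|$ with $|k/K-e|<\eta'$. We may choose $\eta'\le\eta$ depending on $e$ and
$\eta$.

\smallskip
\noindent\emph{The final piece.}
By (A), every $z\in\Z^d$ is a sum of at most $C_e|z|$ steps $l$ with
$p_e(l)>0$. These steps have weight bounded below in a cone around $e$. Choose
$\eta'$ small enough. Then any lattice point within $2\eta'K$ of $Ke$ can be
joined to $k$ by a path that stays outside the ball of radius $K/2$, has at
most $\eta K$ steps, and has weight at least $e^{-\eta K}$.

\smallskip
\noindent\emph{Tilting.}
Let $\theta$ be a unit vector and $u\ne0$, and let $y$ maximize $y\cdot u$ on
$\mathcal C_\theta$. Then $H(\theta,y)=\sigma^2$, so
\[
\sum_lp_\theta(l)e^{2y\cdot l}
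=\frac{\sum_r(\theta\cdot v_r)^2+H(\theta,y)}{a(\theta)}=1 .
\]
The probability law $p_\theta(l)e^{2y\cdot l}$ has mean
$\nabla_yH(\theta,y)/(2a(\theta))$. Convexity gives
$y\cdot\nabla_yH\ge\sigma^2$, so the mean has length at least $c$. By the
Lagrange condition, it is a positive multiple of $u$.

\smallskip
\noindent\emph{Proof of (i).}
Choose a polygonal path from $0$ to $e$ as in \eqref{eq:N}, with $F$-length at
most $N(e)+\eta$. Its Euclidean length is at most $C$. Let $x_0$ be a point of
its first segment with $0<|x_0|\le\eta$. Each unit vector $\theta$ has an open
conical neighbourhood whose points $x$ satisfy
\[
p_x\ge e^{-\eta}p_\theta,\qquad F(\theta,u)\le F(x,u)+\eta|u|
\quad\text{for all }u .
\]
Subdivide the rest of the path at $x_0,x_1,\dots,x_I=e$ so that each segment
$[x_{i-1},x_i]$ lies in the neighbourhood of some $\theta_i$. Put
$u_i=x_i-x_{i-1}$. Let $y_i$ be the tilt associated with $(\theta_i,u_i)$, and
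write the tilted mean as $u_i/s_i$. Then
\[
\sum_iy_i\cdot u_i\le N(e)+C\eta,\qquad\sum_is_i\le C .
\]

Start at a lattice point $z$ nearest to $Kx_0$. For $i=1,\dots,I$ in turn, take
$\lfloor Ks_i\rfloor$ independent steps with the $i$th tilted law. By
Kolmogorov's maximal inequality, for large $K$ this walk stays within $K^{2/3}$
of its mean trajectory with probability at least $1/2$. For each such
realization, the $i$th block stays in the neighbourhood of $\theta_i$ and has
displacement $Ku_i+O(K^{2/3})$. The weight of the realization is therefore at
least its probability multiplied by
\[
\exp\Bigl(-\eta K\sum_is_i-2K\sum_iy_i\cdot u_i-o(K)\Bigr).
\]
Prepend the initial piece ending at $z$, whose weight is at least
$e^{-C\eta K}$, and append a final piece. Distinct realizations give distinct
paths. After the initial piece, each path has at most $CK$ steps and stays at
distance at least $c_{e,\eta}K$ from $0$. So all of them lie in $\Pi(c_0,k)$
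for some $c_0$ depending on $e$ and $\eta$. Summing their weights, and using
$|N(k)-KN(e)|\le C\eta K$, proves (i).

\smallskip
\noindent\emph{Proof of (ii).}
Choose $e'$ with $|e'-e|<\eta'$ and $e'\cdot v_r\ne0$ for all $r$. All steps
have weight bounded below in a cone around $e'$. The point $e'/\|e'\|_P$ lies
in $P$, so it is the mean of a probability law on $\{\pm l_r\}$. Start at a
lattice point nearest to $\eta Ke'$ and take $\lfloor(1-\eta)K\|e'\|_P\rfloor$
independent steps with this law. For large $K$, some realization stays within
$K^{2/3}$ of its mean trajectory. Add initial and final pieces. The resulting
path has between $cK$ and $\|k\|_P+C\eta K$ steps and weight at least
$e^{-C_{e,\eta}K}$. As above, it lies in $\Pi(c_0,k)$ for small $c_0$. This
proves (ii).
\end{proof}

For the next lemma, drive the equation by $\varepsilon W_{\cdot\wedge\tau}$,
where $0<\varepsilon\le1$ and $0<\tau\le t$. Thus
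$\chi_s=\varepsilon\mathbf 1_{s\le\tau}$. Let $\rho$ be a real trigonometric
polynomial of mean zero, and let $\rho_s$ be the variational solution on $\T^d$
of
\begin{equation}\label{eq:lin}
d\rho_s=\Bigl(\frac{\sigma^2}2\Delta\rho_s-\dv(\kappa*\rho_s)\Bigr)ds
-\chi_s\sum_r\dv(f_r\rho_s)\circ dW_s^r,\qquad\rho_0=\rho .
\end{equation}
Then $\Gamma(\rho)=(\E|V(\rho_t)|^2)^{1/2}$ is a seminorm. If
$\|\rho\|_\infty\le1/2$, write $\mu^{[\rho]}_s$ for the conditional law on
$\R^d$ started from the density $1+\rho$ on the cube.

\begin{lemma}[Response to an unobserved mode]\label{lem:resp}
The following hold with constants independent of $\varepsilon$ and $\tau$.
\begin{itemize}
\item[(i)] For $c_0>0$ and $k\ne0$, with constants depending on $c_0$,
\[
\Gamma(\rho)^2\ge c\,|k|^{-2}e^{-C\sqrt{|k|/\tau}}\,|\widehat\rho(k)|^2
\sum_{\pi\in\Pi(c_0,k)}\varepsilon^{2|\pi|}p(\pi).
\]
\item[(ii)] Assume \textup{(B)} and $\|\rho\|_\infty\le1/2$. Then
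$\|\mu_t^{[\rho]}-\mu_t^{[0]}\|_{\rm TV}\le C\|\rho\|_\infty$ almost surely, and
\[
\Bigl(\E\bigl|V(\mu_t^{[\rho]})-V(\mu_t^{[0]})-V(\rho_t)\bigr|^2\Bigr)^{1/2}
\le C\|\rho\|_\infty\Gamma(\rho).
\]
\end{itemize}
\end{lemma}

\begin{proof}
\noindent\emph{Proof of (i).}
In \eqref{eq:lin} the interaction is a bounded Fourier multiplier. By
\eqref{eq:master}, there is a constant $C_0$ such that
$M_s(k)=e^{C_0s}\E|\widehat\rho_s(k)|^2$ satisfies
\begin{equation}\label{eq:coop}
\dot M_s(k)\ge-a(k)M_s(k)+\chi_s^2\,a(k)\sum_lp_k(l)M_s(k+l),\qquad k\ne0 .
\end{equation}
Dropping the last term for $|k|\le j_0$ gives
\begin{equation}\label{eq:persist}
\E|V(\rho_s)|^2\le C\,\Gamma(\rho)^2,\qquad s\le t .
\end{equation}

Now iterate the integral form of \eqref{eq:coop} on $[0,\tau]$. All terms are
nonnegative. Thus $\sum_{0<|j|\le j_0}M_\tau(j)$ is at least the sum, over
$\pi=(k_0,\dots,k_n)\in\Pi(c_0,k)$, of
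\[
\varepsilon^{2n}p(\pi)\,|\widehat\rho(k)|^2\prod_{i<n}a(k_i)
\int\exp\Bigl(-\sum_{i=0}^na(k_i)s_i\Bigr)ds_1\cdots ds_n .
\]
The integral is over $s_0,\dots,s_n\ge0$ with $s_0=\tau-s_1-\dots-s_n$.
Restrict it to $s_1,\dots,s_n\le\tau/n$. The product of the rates and the
integral is then at least
\[
\frac{a(k_0)}{a(k)}e^{-a(k_0)\tau}\prod_{i=1}^n\bigl(1-e^{-a(k_i)\tau/n}\bigr).
\]
The factor before the product is at least $c|k|^{-2}$. For $n\ge1$, since
$a(k_i)\ge\sigma^2c_0^2i^2$, minus the logarithm of the product is at most
\[
\int_0^\infty-\log\bigl(1-e^{-\sigma^2c_0^2x^2\tau/n}\bigr)dx
=C\sqrt{n/\tau}\le C\sqrt{|k|/\tau}.
\]
Together with \eqref{eq:persist} at $s=\tau$, this proves (i).

\smallskip
\noindent\emph{Proof of (ii).}
If $\kappa=0$, the conditional law is the image of $\mu_0$ under a Markov
kernel depending on $W$. Total variation is contracted, and the left side of
the second inequality is zero.

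Suppose now that the $f_r$ are divergence free. The image of $\mu^{[0]}_s$ on
the torus stays uniform, and its drift is zero. The image of $\mu_s^{[\rho]}$
has density $1+\delta_s$, where $\delta$ solves \eqref{eq:lin} with the
additional term $-\dv(\delta\,(\kappa*\delta))\,ds$. The operators
$f_r\cdot\nabla$ are skew adjoint, so the noise drops out of the $L^2$ energy
identity:
\[
\frac d{ds}\|\delta\|_2^2=-\sigma^2\|\nabla\delta\|_2^2
-\langle2\delta+\delta^2,\dv(\kappa*\delta)\rangle\le C\|\delta\|_2^2 .
\]
The last step uses $\|\delta\|_1\le2$. Hence
$\|\delta_s\|_2\le C\|\rho\|_\infty$ for all $s\le t$, almost surely.

The drift $b_s=\kappa*\delta_s$ is thus bounded by $C\|\rho\|_\infty$. It can
be added to the equation without drift by a Girsanov transformation of $B$.
The density $Z$ of this transformation satisfies $\E[Z\mid W]=1$ and
$\E[Z^2\mid W]\le\exp(C\|\rho\|_\infty^2)$. So
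$\E[\,|Z-1|\mid W]\le C\|\rho\|_\infty$. Combined with contraction for the
equation without drift, this gives the total variation bound on $\R^d$.

Finally, the energy identity for $z_s=\delta_s-\rho_s$ gives
\begin{align*}
\frac d{ds}\|z\|_2^2
&\le-\sigma^2\|\nabla z\|_2^2+C\|z\|_2^2
+2\|\nabla z\|_2\|\delta\|_2\|\kappa*\delta\|_\infty\\
&\le C\|z\|_2^2+C\|\rho\|_\infty^2|V(\rho_s)|^2 ,
\end{align*}
because $\|\kappa*\delta_s\|_\infty\le C|V(\rho_s)|+C\|z_s\|_2$. Since $z_0=0$,
Gronwall's lemma and \eqref{eq:persist} yield
$\E\|z_t\|_2^2\le C\|\rho\|_\infty^2\Gamma(\rho)^2$. As
$|V(z_t)|\le\|z_t\|_2$, this proves (ii).
\end{proof}

\begin{theorem}[Optimal mean square rate]\label{thm:ms}
Consider \eqref{eq:mkv} under \textup{(A)}. As $L\to\infty$,
\[
\mathcal E_L\le\exp\bigl(-(1-o(1))(L/|\mathcal B|)^{1/d}\bigr),
\]
and the Fourier moments with frequencies in a dilate of $\mathcal B$ achieve
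this bound. If \textup{(B)} also holds, there is a probability measure $\nu$,
independent of $L$ and carried by trigonometric densities with values in
$[1/2,3/2]$, such that
\[
\lim_{L\to\infty}\frac{-\log\mathcal R_L(\nu)}{L^{1/d}}
=\lim_{L\to\infty}\frac{-\log\mathcal E_L}{L^{1/d}}=|\mathcal B|^{-1/d}.
\]
\end{theorem}

\begin{proof}
For an integer $R$, let $\mathcal T_R$ be the space of real trigonometric
polynomials of mean zero with frequencies in $R\mathcal B$. Its dimension is
$n(R)\sim|\mathcal B|R^d$, by \eqref{eq:count}.

\smallskip
\noindent\emph{The upper bound.}
Take the largest $R$ with $n(R)\le L$, and let $\psi$ list the sine and cosine
basis of $\mathcal T_R$. The map $\mu_0\mapsto\langle\psi,\mu_0\rangle$ is
continuous on the compact space $\mathcal P_0$, so it has a Borel right inverse
on its image. Use it to choose $\mu_0'$ with the observed moments, and return
$\Phi_t(\mu_0',\mathbf W)$. Lemma~\ref{lem:ms} applies for every $\lambda<1$
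and gives the bound.

\smallskip
\noindent\emph{The training measure.}
Take $\varepsilon=1$ and $\tau=t$ in Lemma~\ref{lem:resp}. Consider $R$ with
$n=n(R)\ge2$. Every $\rho\in\mathcal T_R$ has a coefficient with
$|\widehat\rho(k)|\ge\|\rho\|_\infty/n$, $N(k)\le R$ and $|k|\le CR$. By
Lemmas \ref{lem:walk}(i) and \ref{lem:resp}(i), the number
\[
\gamma_R=\inf_{\rho\in\mathcal T_R\setminus\{0\}}
\frac{\Gamma(\rho)}{\|\rho\|_\infty}
\]
is positive and satisfies $\gamma_R\ge e^{-R-o(R)}$. Let
\[
\mathcal K_R=\{\rho\in\mathcal T_R:\Gamma(\rho)\le\gamma_Rn^{-2}\}.
\]
On this ellipsoid, $\|\rho\|_\infty\le n^{-2}$. Let $\nu_R$ be the law of the
density $1+\rho$ for $\rho$ uniform on $\mathcal K_R$. Let $\nu$ be the
probability measure proportional to $\sum_RR^{-2}\nu_R$.

\smallskip
\noindent\emph{Indistinguishable pairs.}
Given a large $L$, take the smallest $R$ with $n=n(R)>L$. Fix $\psi$ and $D$,
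and let $\ell(\rho)$ be the integrand in the definition of $\mathcal R_L(\nu)^2$
at the initial density $1+\rho$. Since $n>L$, there is $\xi\in\mathcal T_R$
with
\[
\langle\psi,\xi\rangle=0,\qquad\Gamma(\xi)=\gamma_Rn^{-3}.
\]
Let $\rho\in(1-1/n)\mathcal K_R$. Then $\rho$ and $\rho+\xi$ both lie in
$\mathcal K_R$, and they have the same features. By Lemma~\ref{lem:resp}(ii)
and the linearity of \eqref{eq:lin},
\[
\Bigl(\E\bigl|V(\mu_t^{[\rho+\xi]})-V(\mu_t^{[\rho]})\bigr|^2\Bigr)^{1/2}
\ge\gamma_Rn^{-3}-C\gamma_Rn^{-4}\ge\tfrac12\gamma_Rn^{-3}.
\]
By the same lemma, the minimum of the two measures $\mu_t^{[\rho+\xi]}$ and
$\mu_t^{[\rho]}$ has mass at least $1/2$. For given $x$ and $\mathbf W$, the
decoder returns the same value for both initial laws. Integrate the inequality
$|V-D|^2+|V'-D|^2\ge\frac12|V-V'|^2$ against that minimum and take
expectations. This gives
\[
\ell(\rho)+\ell(\rho+\xi)\ge\tfrac1{16}\gamma_R^2n^{-6}.
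\]

\smallskip
\noindent\emph{Integration.}
The set $(1-1/n)\mathcal K_R$ has relative volume $(1-1/n)^n\ge1/4$, and
translation by $\xi$ preserves volume. Hence the average of $\ell$ over
$\mathcal K_R$ is at least $\gamma_R^2n^{-6}/128$. This holds for all $\psi$
and $D$, so
\[
\mathcal R_L(\nu)^2\ge cR^{-2}n^{-6}\gamma_R^2\ge e^{-2R-o(R)} .
\]
Since $R\sim(L/|\mathcal B|)^{1/d}$ and $\mathcal R_L(\nu)\le C\mathcal E_L$,
both limits follow.
\end{proof}

\begin{theorem}[Optimal uniform rate]\label{thm:unif}
Consider \eqref{eq:mkv} under \textup{(A)}, \textup{(B)} and \textup{(C)}. For
every $\alpha\in(1/3,1/2)$ and $\Lambda>0$,
\[
\lim_{L\to\infty}\frac{-\log\mathcal U_L(\Lambda)}{L^{1/d}\log L}
=\frac\alpha d\,|P|^{-1/d}.
\]
The Fourier moments with frequencies in a dilate of $P$ achieve this rate. The
upper bound on $\mathcal U_L$ does not need \textup{(B)}, and the lower bound
does not need \textup{(C)}.
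\end{theorem}

\begin{proof}
If $R\sim(L/|P|)^{1/d}$, then $R\log R\sim d^{-1}(L/|P|)^{1/d}\log L$. The
upper bound thus follows from Lemma~\ref{lem:path} and \eqref{eq:count}, with
the decoder of the preceding proof.

\smallskip
\noindent\emph{A short, weak burst of noise.}
For the lower bound, take the smallest integer $R$ such that $RP$ contains
$n>L$ nonzero lattice points. Fix $\psi$. There is a real trigonometric
polynomial $\xi\ne0$ of mean zero, with frequencies in $RP$, such that
$\langle\psi,\xi\rangle=0$. Scale it so that $\|\xi\|_\infty$ is a fixed
constant, small enough that the last bound of Lemma~\ref{lem:resp}(ii) is at
most $\Gamma(\xi)/2$. Some $k\in RP$ then has $|\widehat\xi(k)|\ge c/n$.

Fix $\eta\in(0,1)$, and let $\mathbf w$ be the Stratonovich lift of
$\varepsilon W_{\cdot\wedge\tau}$ with
\[
\tau=1/R,\qquad\varepsilon=R^{-\alpha-\eta}.
\]
Keep only the path of Lemma~\ref{lem:walk}(ii) in Lemma~\ref{lem:resp}(i). For
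large $R$, uniformly in $\psi$, we obtain
\begin{equation}\label{eq:burst}
\E\bigl|V(\mu_t^{[\xi]})-V(\mu_t^{[0]})\bigr|^2\ge\tfrac14\Gamma(\xi)^2
\ge e^{-C_\eta R}\varepsilon^{2(1+C\eta)R}
\ge e^{-2(\alpha+C\eta)R\log R}.
\end{equation}

\smallskip
\noindent\emph{Restriction to the ball.}
By Brownian scaling, $\|\mathbf w\|_\alpha$ has the law of
$\varepsilon\tau^{1/2-\alpha}Y=R^{-1/2-\eta}Y$, where $Y$ is the homogeneous
norm of the Brownian rough path on $[0,1]$. This variable has Gaussian tails
\cite[Section~13.2]{FV}. Therefore
\[
\mathbb P(\|\mathbf w\|_\alpha>\Lambda)\le C\exp(-c\Lambda^2R^{1+2\eta}).
\]
Since $V$ is bounded, this event contributes less than half of the right side
of \eqref{eq:burst} for large $R$. So for some driver in the ball, the two
terminal laws are at distance at least $c\,e^{-(\alpha+C\eta)R\log R}$. Their
initial laws have the same features. Every decoder therefore misses one of them
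by at least half that distance. Let $L\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{remark}[Rare paths]
Assume (A), (B) and (C). The set $R\mathcal B$ contains $cRP$. By
Lemma~\ref{lem:path}, for almost every noise path the method of
Theorem~\ref{thm:ms} has error at most $\exp(-cL^{1/d}\log L)$ for all large
$L$, uniformly in $\mu_0$. Its root mean square error is nevertheless only
$\exp(-\Theta(L^{1/d}))$. In particular, no fixed finite sample of noise paths
displays the mean square rate as $L\to\infty$.
\end{remark}

\begin{remark}[Conditional cylindrical networks]
The lower bounds in $\dd$ also hold in $\mathcal W_2$, by \eqref{eq:d}. A
H\"older ball is relatively compact for every smaller H\"older exponent, so
Theorem~\ref{thm:unif} limits any quantitative form of \cite[Lemma~1]{AHR}.

Conversely, networks \eqref{eq:net} attain the rate of $\mathcal R_L(\nu)$ if
the chosen frequencies are listed first and all other sizes are free. By
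Lusin's theorem, the right inverse used in Theorem~\ref{thm:ms} is continuous
on a compact set of feature vectors of nearly full measure. The $L$ moments are
injective on its image. The proof of \cite[Lemma~1]{AHR} uses only continuity
and injectivity of the features, so it approximates
$\Phi_t(\mu_0',\mathbf W)$ in probability without increasing $L$. This suffices
because $V$ is bounded and cylindrical.
\end{remark}

\section{Examples}

The first two examples have explicit gauges. The third has an interaction.

\begin{example}[One mode on the circle]
Let $d=1$, $\gamma>0$ and
\[
dX_s=\sigma\,dB_s+\gamma\cos X_s\,dW_s^1+\gamma\sin X_s\,dW_s^2 .
\]
Then $N(k)=h|k|$ with $h=\arsinh(\sigma/(\sqrt2\gamma))$, and $P=[-1,1]$. Hence
\[
\mathcal E_L=e^{-(h/2+o(1))L},\qquad
\mathcal U_L(\Lambda)=L^{-(\alpha/2+o(1))L}.
\]
For $\sigma=0.3$ and $\gamma=0.4$, the asymptotic gain per pair of features is
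the factor $e^{-h}\approx0.60$. Without the common noise, finitely many moments
would determine $V(\mu_t)$ exactly.
\end{example}

\begin{example}[Two different frequency sets]
Let $d\ge2$ and $\kappa=0$. Let $(l_r,v_r)$ run over all pairs
$(e_i,\gamma e_j)$, where $e_1,\dots,e_d$ is the standard basis. Then
\[
\mathcal C_\theta=\mathcal C
=\Bigl\{y:\ 2\gamma^2\sum_i\sinh^2y_i\le\sigma^2\Bigr\}
\]
for every $\theta$. So $N$ is the support function of $\mathcal C$, and
$\mathcal B$ is its polar body. Since $\mathcal C$ is strictly convex,
$\mathcal B$ has no corners. By contrast, $P$ is the $\ell^1$ ball, of volume
$2^d/d!$. The two theorems thus select frequency sets of different shapes.
\end{example}

\begin{example}[Interacting particles in an incompressible flow]
Let $d=2$, let $l_r$ run over $e_1,e_2,e_1+e_2,e_1-e_2$, and put
$v_r=\gamma l_r^\perp$. The noise is divergence free. At most one
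$\theta\cdot v_r$ vanishes for $\theta\ne0$, and any three of the $l_r$
generate $\Z^2$. So (A) and (B) hold, and Theorem~\ref{thm:ms} gives the same
constant for every kernel $\kappa$ allowed in \eqref{eq:mkv}. Here
$P=[-1,1]^2$. If the frequencies of $\kappa$ lie in $[-2,2]^2$, then
\[
\mathcal U_L(\Lambda)=\exp\bigl(-(\alpha/4+o(1))\sqrt L\,\log L\bigr).
\]
\end{example}

\medskip
\noindent\emph{Scope of the examples.}
Translation invariance is what closes equation \eqref{eq:master}. Condition (B)
is what makes \eqref{eq:lin} the linearization of the equation. We do not prove
the lower bounds for compressible noise with a nonzero interaction, and we do
not find the constants for noise that is not translation invariant.

A weaker obstruction does persist for scalar noise. Let $d=1$ and
$dX=\sigma\,dB+f(X)\,dW$, where $f$ is a nonconstant real trigonometric
polynomial, such as the multiplicative coefficient in
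\cite[Example~4.1.5]{AHR}. Let $g$ be a nonconstant real periodic
eigenfunction, $\frac12(\sigma^2+f^2)g''=-\lambda g$. In the variable $e^{ix}$,
this equation has regular singular points at $0$ and $\infty$, each with the
double exponent zero. A single valued solution is therefore bounded near both
points. By Liouville's theorem $g$ cannot be entire, so
$|\widehat g(k)|\ge e^{-Ck}$ for infinitely many $k$. The initial densities $1$
and $1+\cos(kx+\vartheta)$ have the same moments at all integer frequencies of
modulus less than $k$. For a suitable $\vartheta$, their values of
$\E\langle g,\mu_t\rangle$ differ by $e^{-\lambda t}|\widehat g(k)|$. Thus, with
these features, the worst case mean square error cannot decay faster than
geometrically.

\begin{thebibliography}{99}

\bibitem{ABPR} E.~Abi Jaber, D.~Bastide, R.~P\'echeul and C.~Rey.
Convergence rates for truncated and discretised signature expansions.
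arXiv:2611.16087, 2026.

\bibitem{Ag} S.~Agmon. \emph{Lectures on Exponential Decay of Solutions of
Second-Order Elliptic Equations}. Princeton University Press, 1982.

\bibitem{AHR} N.~Agram, R.~Hmioui and J.~Rems. A cylindrical neural
approximation theorem for conditional laws of McKean--Vlasov equations with
common noise. arXiv:2608.08040, 2026.

\bibitem{An} S.~B. Angenent. Nonlinear analytic semiflows.
\emph{Proc. Roy. Soc. Edinburgh Sect. A}, 115, 1990.

\bibitem{Bat} G.~K. Batchelor. Small-scale variation of convected quantities
like temperature in turbulent fluid. Part 1. \emph{J. Fluid Mech.}, 5, 1959.

\bibitem{CF} M.~Coghi and F.~Flandoli. Propagation of chaos for interacting
particles subject to environmental noise. \emph{Ann. Appl. Probab.}, 26, 2016.

\bibitem{FT} C.~Foias and R.~Temam. Gevrey class regularity for the solutions
of the Navier--Stokes equations. \emph{J. Funct. Anal.}, 87, 1989.

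\bibitem{FHL} P.~K. Friz, A.~Hocquet and K.~L\^e. McKean--Vlasov equations with
rough common noise. Preprint, 2025.

\bibitem{FV} P.~K. Friz and N.~B. Victoir. \emph{Multidimensional Stochastic
Processes as Rough Paths}. Cambridge University Press, 2010.

\bibitem{HSSWZ} B.~Horvath, W.~Su, W.~Su, B.~Wang and R.~Zhang. How fast do
signatures learn? Statistical theory and applications for path regression.
arXiv:2607.17865, 2026.

\bibitem{K68} R.~H. Kraichnan. Small-scale structure of a scalar field
convected by turbulence. \emph{Phys. Fluids}, 11, 1968.

\bibitem{K74} R.~H. Kraichnan. Convection of a passive scalar by a
quasi-uniform random straining field. \emph{J. Fluid Mech.}, 64, 1974.

\bibitem{KX} T.~G. Kurtz and J.~Xiong. Particle representations for a class of
nonlinear SPDEs. \emph{Stochastic Process. Appl.}, 83, 1999.

\bibitem{LW} Q.~L\"u and Y.~Wang. Null controllability of a stochastic
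parabolic equation with a space-dependent analytic noise coefficient.
arXiv:2609.28937, 2026.

\bibitem{LTZ} D.~Luo, B.~Tang and G.~Zhao. An elementary approach to mixing and
dissipation enhancement by transport noise. Preprint, 2024.

\bibitem{NS} P.~Ney and F.~Spitzer. The Martin boundary for random walk.
\emph{Trans. Amer. Math. Soc.}, 121, 1966.

\bibitem{PW} H.~Pham and X.~Warin. Mean-field neural networks: learning
mappings on Wasserstein space. \emph{Neural Networks}, 168, 2023.

\bibitem{RL} B.~L. Rozovsky and S.~V. Lototsky. \emph{Stochastic Evolution
Systems}. Second edition, Springer, 2018.

\bibitem{TWW} J.~F. Traub, G.~W. Wasilkowski and H.~Wo\'zniakowski.
\emph{Information-Based Complexity}. Academic Press, 1988.

\end{thebibliography}

\end{document}
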